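# Distributed variational inequalities with biased compression: communication governed by the tail of the dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz, $\mu$-strongly monotone operator on $\mathbb R^d$ that is an average over $n$ devices with $\delta$-similar data, and we count uplink traffic per device in full vectors. For a contractive compressor with parameter $\omega$ and relative message size $\phi$, Voronov, Maslennikov and Beznosikov proved the bound $O((1+\sqrt\phi\,\omega\delta/\mu)\log\frac1\epsilon)$. The best known bound for any compressor is $O((1+\delta/(\sqrt n\mu))\log\frac1\epsilon)$. Under the same assumptions, we replace $\delta$ by the dissimilarity $\delta_k$ that remains after $k$ output directions are discarded, and we keep the factor $1/\sqrt n$. The directions are unknown, and each group of $s$ devices may have its own. With high probability and up to logarithmic factors, the traffic per device, averaged within a group, is
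$$\min_{k\ge0}\Big\{1+k\Big(\frac1s+\frac{\mathcal T}{d}\Big)+\sqrt{\frac{\phi\omega}{n}}\,\frac{\delta_k}{\mu}\Big\}+\phi\mathcal T,\qquad \mathcal T=\widetilde O\big(\min\{d,\,1+\delta/\mu\}\big).$$
For linear predictors with Lipschitz loss gradients, bounded features and Top-$K$ compression with small $K$, the term $\kappa/\sqrt n$ improves to $(\kappa/\sqrt n)^{2/3}$, where $\kappa$ is a trace condition number. It improves to $(\kappa/n)^{2/3}$ if the devices share a covariance bound and $d\ge n\kappa^{2/3}$.

**Keywords:** variational inequalities, biased compression, data similarity, local updates, deflation

## Introduction

### Variational inequalities

We study the unconstrained variational inequality (VI)
$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0. \tag{1}$$
Two standard instances are the following.

- **Minimization.** Here $F=\nabla f$ for a convex function $f$.
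- **Saddle points.** Here $F=[\nabla_xf,-\nabla_yf]$ for a convex-concave function $f(x,y)$.

### Distributed setting

The operator is stored on $n$ devices, and device 1 acts as the server:
$$F=\frac1n\sum_{i=1}^nF_i,\qquad G_i:=F_i-F_1,\qquad G:=F-F_1. \tag{2}$$

**Compression.** A possibly random map $C$ is contractive with parameter $\omega\ge1$ if
$$\mathbb E\|C(x)-x\|^2\le(1-1/\omega)\|x\|^2\quad\text{for all }x. \tag{3}$$
Each output is encoded by at most $\phi d$ numbers, where $1/d\le\phi\le1$. Top-$K$, which keeps the $K$ largest entries, has $\omega=d/K$ and $\phi=O(K/d)$.

**Local updates and similarity.** The server evaluates $F_1$ without communicating, so it has to learn only about the operators $G_i$. The usual measure of their size is a Lipschitz constant $\delta$.

**The limitation of $\delta$.** This constant is set by the worst direction. Devices that disagree along one feature get the same guarantee as devices that disagree along all features. We ask whether the few worst directions can be paid for separately without losing the gain from compression.

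### Related works

**Similarity and local steps.** Without compression, $O((1+\delta/\mu)\log\frac1\epsilon)$ vectors per device suffice [Beznosikov et al., 2021; Kovalev et al., 2022]. The Three Pillars Algorithm (TPA) [Beznosikov, Takáč, Gasnikov, 2023] gains a factor $\sqrt n$ by using permutation compressors and the variance reduction of [Alacaoglu, Malitsky, 2022]. SVOGS [Zhou, Ye, Luo, 2024] attains the same traffic in fewer rounds by sampling devices. Both papers give matching worst-case lower bounds for their classes of algorithms.

**Biased compression.** The paper we build on, [Voronov, Maslennikov, Beznosikov, 2024], adds error feedback to TPA and so covers every compressor satisfying (3). Its bound does not decrease with $n$. Ways to remove the bias appear in [Horváth, Richtárik, 2021; Zukerman, Hamoud, Levy, 2025]. We use the rotation and rescaling that [Vargaftik et al., 2021] introduced for the sign compressor.

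**Spectral decay.** In quadratic minimization, $k$ outlying eigenvalues cost about $k$ extra steps [Axelsson, Lindskog, 1986; Liu et al., 2023]. Spectral structure has been used to compress messages in minimization [Safaryan, Hanzely, Richtárik, 2021; Yue et al., 2023], and previously sent gradients are reused in [Azam et al., 2022]. Turning a failed test into a model update appears for matrix games in [Karmarkar, O'Carroll, Sidford, 2025]. For distributed VIs with Lipschitz Jacobians it appears in [Obzherin et al., 2026].

**Cutting planes.** Our outer method regularizes the inscribed ellipsoid method [Tarasov, Khachiyan, Erlikh, 1988; Khachiyan, 1990], with cuts in the style of [Solodov, Svaiter, 1999]. Gaussian weights were used to limit the movement of centers in [Bubeck et al., 2020]. Recent related work includes extragradient cuts at Steiner points [Loginov et al., 2026] and cutting planes in a growing subspace [Gladin, 2026].

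**Table 1.** Uplink traffic per device, without logarithmic factors. The quantities $\delta_k$, $s$ and $\mathcal T$ are defined below.

| Method | Compression | Traffic |
|---|---|---|
| SMMDS, extragradient sliding | none | $1+\delta/\mu$ |
| TPA, SVOGS | permutation, sampling | $1+\delta/(\sqrt n\mu)$ |
| Voronov et al. | any contractive | $1+\sqrt\phi\,\omega\delta/\mu$ |
| This paper, $s=1$ | any contractive | $\min_k\{1+k+\sqrt{\phi\omega/n}\,\delta_k/\mu\}+\phi\mathcal T$ |
| This paper, any $s$ (group average) | any contractive | $\min_k\{1+k/s+k\mathcal T/d+\sqrt{\phi\omega/n}\,\delta_k/\mu\}+\phi\mathcal T$ |

### Our contribution

**New algorithm.** We give a cutting-plane method that works with compressed, variance-reduced operator values. A plain cutting-plane method would pay a full vector per device for every cut. Two features avoid this. Our centers move only $O(\sqrt t)$ step lengths during any $t$ cuts, so reference points stay useful. Our compression error is spread over all directions, so every cut stays approximately valid.

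**Theoretical convergence.** Under the assumptions of Voronov et al., we prove that the last two rows of Table 1 hold with high probability. Dominant directions enter additively, their price is shared within a group, and the remainder keeps the factor $1/\sqrt n$. The method needs no information about similarity, not even $\delta$. The operators may be nonlinear and nondifferentiable, and $F_1$ need not be monotone.

**Examples.** For linear predictors with bounded features and small messages, the exponent of the condition number falls from $1$ to $2/3$.

## Assumptions

**Assumption 1 (Lipschitzness).** Every $F_i$ is $L$-Lipschitz.

**Assumption 2 (strong monotonicity).** For some $\mu>0$ and all $u,v$, we have $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$.

**Assumption 3 ($\delta$-relatedness in mean).** For all $j$ and all $u,v$,
$$\frac1n\sum_{i=1}^n\|(F_i-F_j)(u)-(F_i-F_j)(v)\|^2\le\delta^2\|u-v\|^2.$$

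Fix a partition of the devices into groups of size $s$. The main cases are $s=1$ and $s=n$.

**Definition 1 (residual dissimilarities).** For a family $\mathcal A$ of operators and an integer $k\ge0$, let
$$w_k(\mathcal A)=\min_{\dim V\le k}\ \max_{A\in\mathcal A}\ \sup_{u\ne v}\frac{\operatorname{dist}(A(u)-A(v),V)}{\|u-v\|},$$
where $V$ ranges over linear subspaces. Put
$$\delta_k=\max_{\text{groups }I}w_k(\{G_i:i\in I\}),\qquad\bar\delta_k=w_k(\{G\}).$$

For one affine operator, $w_k$ is the $(k+1)$-st singular value. Definition 1 imposes no new condition. By Jensen's inequality every $F-F_j$ is $\delta$-Lipschitz, and $G_i=(F-F_1)-(F-F_i)$. Hence
$$\bar\delta_0\le\delta,\qquad\delta_0\le2\delta,\qquad\delta_d=\bar\delta_d=0. \tag{4}$$

As in Voronov et al., we count the real numbers sent to the server, in units of $d$, and messages from the server are free. In particular, the server can supply shared random matrices. The *traffic* is the average amount sent by a device of a group, maximized over groups. For $s=1$ this is the maximum over devices. Calls to $C$ are local and use fresh randomness.

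We assume $d\ge2$ and write $\|x\|_H^2=x^\top Hx$.

## Deflated Three Pillars algorithm

### Description of the algorithm

The method runs in stages. A stage receives a ball with center $c$ and radius $r$, and tries to halve the radius. It also receives integer budgets $1\le M\le T$ and a confidence parameter $\ell>0$. The budget $T$ controls the number of iterations, and $M$ controls the traffic. Set
$$\lambda=16\mu T,\qquad\sigma=\frac r{32\sqrt T},\qquad B=\Big\lceil\frac M{\phi T}\Big\rceil,\qquad J=\frac M{1/s+T/d},\qquad\theta^2=\frac{\mu^2nBMT}{2^{13}\omega(1+T\ell/d)}. \tag{5}$$

**One compressed message.** To send $x\ne0$, a device takes a fresh Haar-distributed orthogonal matrix $U$ known to the server. It computes $p=C(Ux)$, repeating the call if necessary, until
$$\|p-Ux\|^2\le\Big(1-\frac1{2\omega}\Big)\|x\|^2.$$
It sends $p$ and the scalar $\alpha=\|x\|^2/\langle p,Ux\rangle$. The server forms $Q(x)=\alpha U^\top p$. We put $Q(0)=0$.

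**Estimating a difference.** Each group $I$ keeps a subspace $W_I$, with an orthonormal basis known to its members and to the server. The procedure $\mathrm{Diff}(u,v)$ estimates $G(u)-G(v)$. It returns $0$ if $u=v$. Otherwise it proceeds as follows.

1. The server broadcasts $u$, $v$ and $F_1(u)-F_1(v)$. Device $i$ computes $x_i=G_i(u)-G_i(v)$. If $M=T$, all devices send $x_i$ in full, and the exact average is returned.
2. While a group $I$ has a member with $\operatorname{dist}(x_i,W_I)>\theta\|u-v\|$, one such member sends $x_i$ in full, and $x_i$ is added to $W_I$. Devices report this condition by flags. If an addition would make $\dim W_I>J$, the stage *aborts on $M$* instead.
3. Let $\Pi_I$ be the orthogonal projector onto $W_I$. Each device $i\in I$ sends the coordinates of $\Pi_Ix_i$ and $B$ independent messages for $x_i-\Pi_Ix_i$. The server returns
$$\frac1n\sum_I\sum_{i\in I}\Big(\Pi_Ix_i+\frac1B\sum_{b=1}^BQ_{ib}(x_i-\Pi_Ix_i)\Big).$$

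**Local updates.** The server keeps a metric $H\succeq\lambda I$. Given a point $z$ and an estimate $a$ of $G(z)$, put
$$\Gamma(u)=u-z+H^{-1}(F_1(u)+a),\qquad\eta=\frac1{2(1+L/\lambda)}.$$
The procedure $\mathrm{Local}(z,a,H)$ starts at $u=z$ and repeats the following.

1. If $\|\Gamma(u)\|_H\le\frac14\|u-z\|_H$, return the *step* $(u,z)$.
2. Compute $u^+=u-\eta\Gamma(u-\eta\Gamma(u))$.
3. If $\langle F_1(u^+)-F_1(u),u^+-u\rangle<-\frac12\|u^+-u\|_H^2$, return the *witness* $(u^+,u)$. Otherwise set $u\leftarrow u^+$.

A witness records a failure of monotonicity, in the spirit of [Carmon et al., 2017]. It will be used to enlarge $H$.

**Choosing the query point.** For $\Sigma\succ0$, let $E(z,\Sigma)=\{z+\sigma\Sigma^{1/2}x:\|x\|\le1\}$ and
$$\Psi(E(z,\Sigma))=\frac{\|z-c\|^2}{2\sigma^2}+\frac12(\operatorname{tr}\Sigma-\log\det\Sigma-d)\ \ge0. \tag{6}$$
An ellipsoid $E\subseteq P$ is *central* for a polyhedron $P$ if $\Psi(E)$ is within $1/120$ of the infimum over ellipsoids contained in $P$. Finding one is a convex problem in $(z,\Sigma^{1/2})$.

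**Algorithm 1 (one stage).**

*Initialization.* Set $H=\lambda I$, $P=\mathbb R^d$, $E=E(c,I)$, $m=c$ and all $W_I=\{0\}$. The devices send $F_i(m)$ in full.

*While $\Psi(E)\le513T$*, with $z$ the center of $E$:

1. If $\|z-m\|^2>r^2/M$, set $m\leftarrow z$ and collect all $F_i(m)$ in full. This is a *refresh*.
2. Compute $a=G(m)+\mathrm{Diff}(z,m)$, then $(u,v)=\mathrm{Local}(z,a,H)$, then $y=\mathrm{Diff}(u,v)$.
3. If $\|y\|_{H^{-1}}>\frac14\|u-v\|_H$, make the *metric update*
$$H\leftarrow H+\frac{16\,yy^\top}{\lambda\|u-v\|^2}.$$
If now $\log\det(H/\lambda)>T$, *abort on $T$*. Otherwise go to the next iteration.
4. If $(u,v)$ is a witness, *abort on $T$*.
5. Make a *cut*. Put $g=F_1(u)+a+y$ and record the function
$$f(x)=\langle g,x-z\rangle+\tfrac12\|g\|_{H^{-1}}^2+\tfrac\mu4\|x-z\|^2.$$
If $g=0$, leave the loop. Otherwise set $P\leftarrow P\cap\{x:\langle g,x-z\rangle\le0\}$, and let $E$ be central for $P$.

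*Output.* Return a point $c^+$ that minimizes the maximum of the recorded functions over $\|x-c\|\le r$, to within $\mu r^2/256$.

The new polyhedron in line 5 contains half of the previous ellipsoid, so a central ellipsoid exists.

**Algorithm 2 (the full method).** Start with $c=z^0$, $r=R$ and $T=M=1$. For $q=1,2,\dots$, run Algorithm 1 with $\ell=\log(2^{16}Tq^2/\beta)$.

- If the stage aborts, double the budget named in the abort.
- Otherwise set $c\leftarrow c^+$ and $r\leftarrow r/2$.

Return $c$ once $r^2\le\epsilon$. An abort on $M$ requires $M<T$, and both budgets are powers of two, so $M\le T$ is preserved.

### Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold and let $C$ satisfy (3). Let $R\ge\|z^0-z^*\|$, $0<\epsilon<R^2$ and $0<\beta\le1/2$. Define*
$$S=\Big\lceil\log_4\frac{R^2}\epsilon\Big\rceil,\qquad\Lambda=\log\frac{S(2+\omega\delta/\mu)}\beta,\qquad\mathcal T=\min_{j\ge0}\Big\{1+j\Lambda+\frac{\bar\delta_j}\mu\Big\},$$
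$$\chi=1+\frac{\mathcal T\Lambda}d,\qquad\mathcal M=\min_{k\ge0}\Big\{1+k\Lambda\Big(\frac1s+\frac{\mathcal T}d\Big)+\sqrt{\frac{\chi\phi\omega}n}\,\frac{\delta_k}\mu\Big\},\qquad N=S+\log\mathcal T.$$
*With probability at least $1-\beta$, Algorithm 2 returns a point $\hat z$ with $\|\hat z-z^*\|^2\le\epsilon$, and the following hold.*

1. *The traffic is $O((\mathcal M+\phi\mathcal T)N)$.*
2. *The number of rounds is $O(\mathcal TN)$ if $s=1$, and $O((\mathcal T+n\mathcal M)N)$ in general.*
3. *Each device other than the server evaluates its operator $O(\mathcal TN)$ times. The server evaluates $F_1$ at most $O((\mathcal T+L/\mu)N\log(2+L/\mu))$ times.*

*All implied constants are absolute. The algorithm does not use $\delta$, $\delta_k$, $\bar\delta_j$ or the subspaces of Definition 1.*

The proof is in the Appendix.

**Discussion.** By (4), $\mathcal T\le1+\min\{\delta/\mu,\,d\Lambda\}$. So $\chi=O(\Lambda^2)$ always, and $\chi\le2$ when $d\ge\mathcal T\Lambda$. One round of full messages provides the valid radius $R=\|F(z^0)\|/\mu$.

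*Comparison with Voronov et al.* The choice $j=k=0$ already gives traffic
$$O\Big(\Big[1+\Big(\sqrt{\frac{\chi\phi\omega}n}+\phi\Big)\frac\delta\mu\Big]N\Big).$$
When $\phi\le1/\sqrt n$ and $\phi\omega\ge1$, their coefficient $\sqrt\phi\,\omega$ is divided by a factor of order $\sqrt{n\omega/\chi}$. For Top-$K$ with $K\le d/\sqrt n$, their $\sqrt{d/K}\,\delta/\mu$ becomes $\sqrt{\chi/n}\,\delta/\mu$.

*Comparison with TPA and SVOGS.* For such a compressor, $k=0$ recovers their bound up to logarithmic factors, and larger $k$ improves on it when $\delta_k$ decays. As an extreme case, suppose all increments of all $G_i$ lie in one unknown subspace of dimension $k\le\min\{n,\sqrt d\}$. With $s=n$ and $\phi=O(1/k)$, the traffic is polylogarithmic in $\delta/\mu$, where the earlier bounds are linear in it. This does not contradict their lower bounds, which concern the worst instance for a given $\delta$.

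*Mean square error.* Every center $c$ lies within $3R$ of $z^*$. Take $\beta=\min\{1/2,\epsilon/R^2\}$, and stop the method if it exhausts the traffic bound of Theorem 1. The center held at the end then satisfies $\mathbb E\|c-z^*\|^2\le10\epsilon$.

## Examples

### Linear predictors

Consider operators
$$F_i(z)=F_0(z)+\frac1b\sum_{t=1}^bA_{it}^\top\psi_{it}(A_{it}z),\qquad\Sigma_i=\frac1b\sum_{t=1}^bA_{it}^\top A_{it}. \tag{7}$$
Here $F_0$ is a common Lipschitz operator and the $\psi_{it}$ are arbitrary $1$-Lipschitz maps. This covers regularized generalized linear models and games between linear predictors. The data may be split arbitrarily.

**Corollary 1.** *Let the operators (7) satisfy Assumption 2, and put $\kappa=1+\Delta/\mu$. Suppose that $\phi\omega=O(1)$ and $\phi=O(\max\{1/d,\kappa^{-2/3}\})$, as holds for Top-$K$ with $K\le\max\{1,d\kappa^{-2/3}\}$. Then the following bounds hold with probability at least $1-\beta$, where $\widetilde O$ hides $N$ and powers of $\Lambda$.*

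*(a) If $\operatorname{tr}\Sigma_i\le\Delta$ for all $i$, then with $s=1$ every device sends $\widetilde O(1+(\kappa/\sqrt n)^{2/3})$ vectors, in $\widetilde O(\kappa^{2/3})$ rounds.*

*(b) If $\Sigma_i\preceq\Sigma$ for all $i$, $\operatorname{tr}\Sigma\le\Delta$ and $d\ge n\kappa^{2/3}$, then with $s=n$ the devices send $\widetilde O(1+(\kappa/n)^{2/3})$ vectors on average.*

*Proof.* Put $h=u-v$ and $D_i=\Sigma_i+\Sigma_1$. By Cauchy–Schwarz,
$$|\langle x,G_i(u)-G_i(v)\rangle|\le\|x\|_{D_i}\|h\|_{D_i}.$$
The same inequality holds for $G$ with the matrix $\frac1n\sum_iD_i$, and for $F_i-F_j$ with $\Sigma_i+\Sigma_j$. So Assumptions 1 and 3 hold, with $\delta=2\Delta$.

These matrices have trace at most $2\Delta$. Let $V$ be spanned by the top $k$ eigenvectors of the relevant matrix, using $2\Sigma$ in case (b). Taking unit vectors $x\perp V$ gives
$$\delta_k,\ \bar\delta_k\le2\Delta/\sqrt{k+1}.$$
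The choice $j=\lfloor\kappa^{2/3}\rfloor$, together with (4), gives $\mathcal T=\widetilde O(\min\{d,\kappa^{2/3}\})$. Hence $\phi\mathcal T=\widetilde O(1)$. In (a), take $k=\lfloor(\kappa/\sqrt n)^{2/3}\rfloor$. In (b), we have $\mathcal T/d=\widetilde O(1/n)$; take $k=\lfloor(\sqrt n\kappa)^{2/3}\rfloor$. ∎

In both cases $\delta$ can be of order $\Delta$. For example, take $A_{it}=\sqrt\Delta\,e_1^\top$, with $\psi_{it}=0$ on half of the devices and the identity on the others. The guarantees of TPA and SVOGS over this class are therefore of order $1+\kappa/\sqrt n$.

### Bilinear problems

Let $F_i(z)=A_iz+b_i$ with $\|A_i-A_1\|_F\le\Delta$ for all $i$, and let Assumption 2 hold. For $s=1$, both $\delta_k$ and $\bar\delta_k$ are singular values of matrices with Frobenius norm at most $\Delta$, so they are at most $\Delta/\sqrt{k+1}$. Conclusion (a) follows for the same compressors.

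## Conclusion

With any contractive compressor, the dominant directions of dissimilarity can be paid for additively while the remainder keeps the gain $1/\sqrt n$. When the residual dissimilarities decay, this improves the best known guarantees polynomially. When they are flat, it does not improve on TPA.

The result concerns uplink traffic. The method uses dense rotations, stores bases, solves a convex program per cut and has large constants. We have not tested it numerically. We also prove no lower bound in terms of the sequence $(\delta_k)$, so the optimality of Theorem 1 for a given sequence remains open.

## Appendix. Proof of Theorem 1

Within a stage, put $\tau=\mu M/2^{10}$. Since $M\le T$, we have $\tau\le\lambda/2^{14}$.

### Compression errors

**Lemma 1.** *The message $Q(x)$ is well defined, takes at most $2\omega$ calls to $C$ in expectation, and satisfies*
$$\mathbb E\,e^{\langle a,Q(x)-x\rangle}\le\exp\big(2\omega\|x\|^2\|a\|^2/d\big)\quad\text{for all }a\in\mathbb R^d.$$

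*Proof.* Let $x\ne0$. By Markov's inequality, a call is rejected with probability at most $\frac{1-1/\omega}{1-1/(2\omega)}\le1-\frac1{2\omega}$. An accepted $p$ satisfies
$$2\langle p,Ux\rangle\ge\|p\|^2+\frac{\|x\|^2}{2\omega}\ge\frac{2\|p\|\|x\|}{\sqrt{2\omega}}.$$
So $\langle p,Ux\rangle>0$ and $\|Q(x)\|^2\le2\omega\|x\|^2$. By the choice of $\alpha$, the error $\xi=Q(x)-x$ is orthogonal to $x$. Hence $\|\xi\|^2\le2\omega\|x\|^2$.

Let $O$ be an orthogonal matrix with $Ox=x$. Replacing $U$ by $UO^\top$ preserves the law of $U$ and the vector $Ux$, and turns $\xi$ into $O\xi$. Given its norm, $\xi$ is therefore uniform on a sphere in $x^\perp$.

For $\zeta$ uniform on the unit sphere of $\mathbb R^{d-1}$, the odd moments of $\zeta_1$ vanish and $\mathbb E\zeta_1^{2t}\le(2t-1)!!/(d-1)^t$. Thus $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\|a\|^2/(2(d-1))}$. Finally, $2(d-1)\ge d$. ∎

**Lemma 2.** *Let $\xi$ be the error of a completed call $\mathrm{Diff}(u,v)$, and let the vector $e$ be determined before the call. Conditionally on the past, with probability at least $1-3e^{-\ell}$,*
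$$\|\xi\|\le\sqrt{\tau\lambda}\,\|u-v\|,\qquad|\langle\xi,e\rangle|\le\sqrt{\tau\mu}\,\|u-v\|\,\|e\|. \tag{8}$$

*Proof.* If $M=T$ or $u=v$, then $\xi=0$. Otherwise $\xi$ is the average of $nB$ independent errors from Lemma 1, for inputs of norm at most $\theta\|u-v\|$. Hence $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\nu^2\|a\|^2/2}$, where by (5)
$$\nu^2=\frac{4\omega\theta^2}{nBd}\|u-v\|^2=\frac{\tau\mu T}{2(d+T\ell)}\|u-v\|^2.$$
Chernoff's bound gives $|\langle\xi,e\rangle|\le\nu\sqrt{2\ell}\,\|e\|$, except with probability $2e^{-\ell}$. This implies the second inequality.

For an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{\|\xi\|^2/(4\nu^2)}=\mathbb Ee^{\langle\zeta,\xi\rangle/(\sqrt2\nu)}\le\mathbb Ee^{\|\zeta\|^2/4}=2^{d/2}.$$
So, except with probability $e^{-\ell}$, we have $\|\xi\|^2\le\nu^2(2d+4\ell)\le\tau\lambda\|u-v\|^2$. ∎

### New directions

The next lemma is a determinant argument of the kind used for greedy bases [Binev et al., 2011].

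**Lemma 3.** *Let $\dim V\le k$. Suppose that $y_1,\dots,y_p$ satisfy $\|y_t\|\le\rho$ and $\operatorname{dist}(y_t,V)\le1/2$. Put $A_t=I+\sum_{i\le t}y_iy_i^\top$, and suppose that $\|y_t\|_{A_{t-1}^{-1}}\ge1$ for all $t$. Then, with $Y=k\log(1+4\rho^2)$,*
$$p\le6Y,\qquad\log\det A_p\le4Y.$$

*Proof.* Each update at least doubles the determinant, so $\log\det A_p\ge p\log2$. Apply Fischer's inequality to the splitting $V\oplus V^\perp$, and bound each block by its trace:
$$\log\det A_p\le k\log(1+p\rho^2/k)+p/4\le Y+p/2.$$
The first term is read as $0$ when $k=0$. The last step uses $1+x\rho^2\le(1+4\rho^2)(1+x/4)$ with $x=p/k$. Hence $p\le Y/(\log2-1/2)\le5.2Y$, and both claims follow. ∎

### Local updates

**Lemma 4.** *The procedure $\mathrm{Local}$ stops after $O((1+L/\lambda)\log(2+L/\lambda))$ evaluations of $F_1$.*

*Proof.* In this proof, norms and inner products are those of $H$. Since $H\succeq\lambda I$, the map $\Gamma$ is $(1+L/\lambda)$-Lipschitz. Consider an iteration that does not return, and write
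$$\Gamma_0=\Gamma(u),\qquad\Gamma_1=\Gamma(u-\eta\Gamma_0),\qquad\Gamma_2=\Gamma(u^+).$$
No witness was found, so $\langle\Gamma_2-\Gamma_0,u^+-u\rangle\ge\frac12\|u^+-u\|^2$. Equivalently, $2\langle\Gamma_0-\Gamma_2,\Gamma_1\rangle\ge\eta\|\Gamma_1\|^2$. Lipschitz continuity gives $\|\Gamma_2-\Gamma_1\|\le\frac12\|\Gamma_0-\Gamma_1\|$. Therefore
$$\begin{aligned}\|\Gamma_2\|^2-\|\Gamma_0\|^2&=\|\Gamma_2-\Gamma_1\|^2-\|\Gamma_0-\Gamma_1\|^2-2\langle\Gamma_0-\Gamma_2,\Gamma_1\rangle\\&\le-\tfrac34\|\Gamma_0-\Gamma_1\|^2-\eta\|\Gamma_1\|^2\le-\tfrac\eta2\|\Gamma_0\|^2.\end{aligned}$$
If $\Gamma(z)=0$, the procedure stops at once. Otherwise, while the first test fails, we have $\|u-z\|<4\|\Gamma(u)\|$, and so $\|\Gamma(z)\|\le(5+4L/\lambda)\|\Gamma(u)\|$. The geometric decay above bounds the number of such iterations as claimed. ∎

### Progress and movement of the ellipsoids

Part (b) below is an analogue, for the potential (6), of the volume inequality behind the inscribed ellipsoid method. Part (a) is what allows variance reduction.

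**Lemma 5.** *Let $E=E(z,\Sigma)$ be central for $P$, and let $E'=E(z',\Sigma')\subseteq P$. Put $\Omega=\Psi(E')-\Psi(E)+1/60$. Then:*

*(a) $\|z'-z\|^2\le4\sigma^2\Omega$;*

*(b) if $z$ is not in the interior of $E'$, then $\Omega\ge\log(9/8)$.*

*Proof.* Normalize $c=0$ and $\sigma=1$. By centrality,
$$E''\subseteq P\ \text{ and }\ 2\Psi(E'')\le\Psi(E)+\Psi(E')-\gamma\quad\Longrightarrow\quad\gamma\le\Omega. \tag{9}$$
Diagonalize simultaneously: $\Sigma=XX^\top$ and $\Sigma'=XD^2X^\top$, with $D=\operatorname{diag}(\rho_i)\succ0$. Put $\bar z=(z+z')/2$ and $h=(z'-z)/2$. We will use
$$\|\bar z\|^2+\|h\|^2=\tfrac12(\|z\|^2+\|z'\|^2),\qquad\rho_i\le\Big(\frac{1+\rho_i}2\Big)^2\le\frac{1+\rho_i^2}2.$$
The support function of $E(z,\Sigma)$ is $x\mapsto\langle x,z\rangle+\|x\|_\Sigma$.

First take $E''=E(\bar z,\frac14X(I+D)^2X^\top)$. By the triangle inequality, its support function is at most the average of those of $E$ and $E'$. So $E''\subseteq P$. Comparing the terms of (6), we see that (9) applies with
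$$\gamma=\|h\|^2+\sum_i\log\frac{(1+\rho_i)^2}{4\rho_i}.$$
Every summand is nonnegative, which proves (a). If some $\rho_i\le1/2$, then $\gamma\ge\log(9/8)$, which proves (b) in that case.

Now let all $\rho_i>1/2$. Put $Z=XDX^\top$ and $E''=E(\bar z,Z+hh^\top)$. For a vector $x$, let
$$t=\max\{\|x\|_\Sigma-\langle x,h\rangle,\ \|x\|_{\Sigma'}+\langle x,h\rangle\}\ge0.$$
The support function of $\operatorname{conv}(E\cup E')$ at $x$ equals $\langle x,\bar z\rangle+t$. Moreover,
$$t^2-\langle x,h\rangle^2=(t+\langle x,h\rangle)(t-\langle x,h\rangle)\ge\|X^\top x\|\,\|DX^\top x\|\ge x^\top Zx.$$
Hence $E''\subseteq P$.

The trace of $Z$ is at most the average of $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma'$, and $\log\det Z$ equals the average of the two log-determinants. The extra trace $\|h\|^2$ is offset exactly by the center term. So (9) applies with $\gamma=\log(1+h^\top Z^{-1}h)$.

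Finally, $Z\preceq2\Sigma'$, and $\|2h\|_{\Sigma'^{-1}}\ge1$ because $z\notin\operatorname{int}E'$. Thus $h^\top Z^{-1}h\ge1/8$. ∎

### Analysis of one stage

**Lemma 6 (cost).** *For every outcome of the randomness, a stage makes at most $5140T$ iterations and has traffic $O(M+\phi T)$. It takes $O(T)$ rounds if $s=1$, and $O(T+nM)$ rounds in general.*

*Proof.* *Iterations.* After a cut with $g\ne0$, the old center is not interior to the new polyhedron. By Lemma 5(b), $\Psi$ grows by at least $\log(9/8)-1/60>1/10$. It starts at $0$, so there are at most $5130T+1$ cuts.

A metric update adds $\tilde y\tilde y^\top$ to $A=H/\lambda$, where $\tilde y=4y/(\lambda\|u-v\|)$. The test in line 3 gives
$$\|\tilde y\|_{A^{-1}}^2=\frac{16\|y\|_{H^{-1}}^2}{\lambda\|u-v\|^2}>\frac{\|u-v\|_H^2}{\lambda\|u-v\|^2}\ge1. \tag{10}$$
So each update at least doubles $\det A$, and there are at most $2T+1$ of them. At most one further iteration aborts. This proves the iteration bound.

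*Refreshes.* Consecutive reference points $m,m'$ are centers of ellipsoids $E,E'$ with $\Psi(E')-\Psi(E)\ge1/10$. The polyhedra are nested, so Lemma 5(a) gives
$$r^2/M<\|m'-m\|^2\le8\sigma^2(\Psi(E')-\Psi(E)).$$
Summing over refreshes, their number is at most $8\sigma^2\cdot513T\cdot M/r^2\le5M$.

*Calls to Diff.* If $M=T$, they cost $O(M)$ in total. Otherwise the costs are as follows.

- New basis vectors cost at most $J/s\le M$ per device, averaged over a group.
- Coordinates and flags cost $O(T(J+1)/d)=O(M+\phi T)$.
- Compressed messages cost $O(TB(\phi+1/d))=O(M+\phi T)$.

If $s=1$, each device performs steps 2 and 3 of Diff in a single round. In general, each new basis vector adds $O(1)$ rounds, and there are at most $(n/s)J\le nM$ such vectors. ∎

Call a stage *good* if (8) holds for every completed call to Diff, with $e=z-z^*$ and $z$ the current center of $E$. There are at most $10280T$ calls. By Lemma 2, stage $q$ fails to be good with conditional probability at most
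$$30840\,Te^{-\ell}\le\frac\beta{2q^2}. \tag{11}$$

**Lemma 7 (aborts).**

*(a) A good stage does not abort on $T$ if $T\ge8j\log(2+\delta/\mu)+\bar\delta_j/\mu$ for some $j$.*

*(b) No stage aborts on $M$ if $\theta\ge2\delta_k$ and $J\ge6k\log(1+16\delta^2/\theta^2)$ for some $k$.*

*Proof.* (a) In a good stage, $y=G(u)-G(v)+\xi$ with $\|\xi\|\le\lambda\|u-v\|/128$. In particular, $\|\xi\|_{H^{-1}}\le\|u-v\|_H/128$.

If $(u,v)$ is a witness, monotonicity of $F=F_1+G$ gives $\langle G(u)-G(v),u-v\rangle>\frac12\|u-v\|_H^2$. Then $\|y\|_{H^{-1}}>(\frac12-\frac1{128})\|u-v\|_H$, so line 3 applies. Thus line 4 never aborts.

Let $V$ attain $\bar\delta_j$. The vectors $\tilde y$ of the metric updates satisfy (10), and also
$$\operatorname{dist}(\tilde y,V)\le\frac{4\bar\delta_j}\lambda+\frac1{32}\le\frac12,\qquad\|\tilde y\|\le\frac{4\delta}\lambda+\frac1{32}\le\frac{1+\delta/\mu}2.$$
Lemma 3 gives $\log\det(H/\lambda)\le8j\log(2+\delta/\mu)\le T$. So line 3 never aborts.

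(b) Fix a group, and let $V$ attain its $w_k$. Consider the vectors $x_i/(\theta\|u-v\|)$ that the group adds or attempts to add. Each has norm at most $2\delta/\theta$ and lies within $1/2$ of $V$. Each also lies at distance more than $1$ from the span of its predecessors.

The matrix $A_{t-1}$ of Lemma 3 preserves that span and is the identity on its orthogonal complement. So the hypothesis $\|y_t\|_{A_{t-1}^{-1}}\ge1$ holds. By Lemma 3 there are at most $J$ such vectors, and no abort occurs. ∎

**Lemma 8 (halving).** *If $\|c-z^*\|\le r$ and a good stage returns $c^+$, then $\|c^+-z^*\|\le r/2$.*

*Proof.* *Step 1: every recorded function is small at $z^*$.* Consider a cut, so that $v=z$, and put $h=z-u$. We have $g-Hh=H\Gamma(u)+y$. The tests in Local and in line 3 give $\|g-Hh\|_{H^{-1}}\le\frac12\|h\|_H$. Squaring,
$$\langle g,h\rangle\ge\tfrac12\|g\|_{H^{-1}}^2+\tfrac38\lambda\|h\|^2. \tag{12}$$

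Also $g=F(u)+\xi$, where $\xi$ is the sum of the errors of $\mathrm{Diff}(z,m)$ and $\mathrm{Diff}(u,z)$. Put $b=\|z-m\|+\|h\|$. By (8) and Young's inequality,
$$|\langle\xi,z-z^*\rangle|\le\tfrac\mu4\|z-z^*\|^2+\tau b^2,\qquad|\langle\xi,h\rangle|\le\tfrac\lambda4\|h\|^2+\tau b^2.$$
Since $\|z-m\|^2\le r^2/M$, we have $2\tau b^2\le\mu r^2/256+4\tau\|h\|^2$. Assumption 2 gives
$$\langle F(u),u-z^*\rangle\ge\mu\|u-z^*\|^2\ge\tfrac\mu2\|z-z^*\|^2-\mu\|h\|^2.$$

Insert these bounds and (12) into the identity
$$\langle g,z-z^*\rangle=\langle g,h\rangle+\langle F(u),u-z^*\rangle+\langle\xi,z-z^*\rangle-\langle\xi,h\rangle.$$
The resulting coefficient of $\|h\|^2$ is $\frac38\lambda-\mu-\frac14\lambda-4\tau$. It is positive because $\mu\le\lambda/16$ and $\tau\le\lambda/2^{14}$. Dropping this term leaves
$$f(z^*)\le\mu r^2/256. \tag{13}$$

*Step 2: a distant output would leave room for a good ellipsoid.* The point $z^*$ is feasible in the output problem. So (13) gives $f(c^+)\le\mu r^2/128$ for every recorded $f$.

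Suppose that $\|c^+-z^*\|>r/2$, and let $\bar x=(c^++z^*)/2$. Every recorded $f$ satisfies
$$f(\bar x)=\frac{f(c^+)+f(z^*)}2-\frac\mu{16}\|c^+-z^*\|^2\le-\frac{\mu r^2}{128}.$$
Let $(g_t,z_t,H_t)$ be the data of the $t$-th cut. By the definition of $f$ and the AM–GM inequality,
$$\langle g_t,z_t-\bar x\rangle\ge\frac12\|g_t\|_{H_t^{-1}}^2+\frac{\mu r^2}{128}\ge\frac{\sqrt\mu\,r}8\|g_t\|_{H_t^{-1}}=\sigma\sqrt\lambda\,\|g_t\|_{H_t^{-1}}. \tag{14}$$
The first inequality shows that no $g_t$ is zero. So the loop ended with $\Psi(E)>513T$.

The final metric $H$ dominates every $H_t$. By (14), the ellipsoid $E(\bar x,\lambda H^{-1})$ lies in the final polyhedron. Moreover, $\|\bar x-c\|\le r$ and $\lambda H^{-1}\preceq I$. Since the stage did not abort, $\log\det(H/\lambda)\le T$. Therefore
$$\Psi(E(\bar x,\lambda H^{-1}))\le512T+T/2.$$
Centrality of $E$ gives $\Psi(E)\le512.5T+1/120<513T$, a contradiction. ∎

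### Completion of the proof

By (11), all stages are good with probability at least $1-\beta$. We work on this event.

*The budget $T$.* By Lemma 7(a), $T$ is doubled only while $T<8\mathcal T$. So $M\le T\le16\mathcal T$ throughout. There are at most $2\log_2(16\mathcal T)$ aborts and $S$ completed stages, hence $O(N)$ stages in all. Since $\mathcal T\le1+\delta/\mu$, every stage has $\ell=O(\Lambda)$.

*Accuracy.* By Lemma 8 and induction, $\|c-z^*\|\le r$ at all times. So the returned point has the required accuracy.

*The budget $M$.* We have $BT\ge M/\phi$ and $1+T\ell/d\le T(1+\ell)$. With (5), these give
$$\theta^2\ge\frac{\mu^2nM^2}{2^{13}\phi\omega(1+T\ell/d)},\qquad\theta^2\ge\frac{\mu^2}{2^{13}\omega(1+\ell)}.$$
The second inequality implies $\log(1+16\delta^2/\theta^2)=O(\Lambda)$. In the first, $1+T\ell/d=O(\chi)$. Also $1/s+T/d=O(1/s+\mathcal T/d)$.

Let $k$ attain $\mathcal M$. Both conditions of Lemma 7(b) then hold as soon as $M$ exceeds a sufficiently large absolute multiple of $\mathcal M$. Hence $M=O(\mathcal M)$ throughout.

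*Total cost.* Summing Lemma 6 over the stages proves claims 1 and 2, and the bound on device evaluations in claim 3. By Lemma 4 and $\lambda=16\mu T$, the server makes $O((T+L/\mu)\log(2+L/\mu))$ evaluations per stage. This completes claim 3. ∎

## References

- Alacaoglu A., Malitsky Y. Stochastic variance reduction for variational inequality methods. COLT, 2022.
- Axelsson O., Lindskog G. On the rate of convergence of the preconditioned conjugate gradient method. Numerische Mathematik 48, 1986.
- Azam S. S., Hosseinalipour S., Qiu Q., Brinton C. Recycling model updates in federated learning: are gradient subspaces low-rank? ICLR, 2022.
- Beznosikov A., Scutari G., Rogozin A., Gasnikov A. Distributed saddle-point problems under data similarity. NeurIPS, 2021.
- Beznosikov A., Takáč M., Gasnikov A. Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities. NeurIPS, 2023. arXiv:2302.07615.
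- Binev P., Cohen A., Dahmen W., DeVore R., Petrova G., Wojtaszczyk P. Convergence rates for greedy algorithms in reduced basis methods. SIAM Journal on Mathematical Analysis 43, 2011.
- Bubeck S., Klartag B., Lee Y. T., Li Y., Sellke M. Chasing nested convex bodies nearly optimally. SODA, 2020.
- Carmon Y., Duchi J. C., Hinder O., Sidford A. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
- Gladin E. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.
- Horváth S., Richtárik P. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.
- Karmarkar I., O'Carroll L., Sidford A. Solving zero-sum games with fewer matrix-vector products. FOCS, 2025.
- Khachiyan L. G. An inequality for the volume of inscribed ellipsoids. Discrete and Computational Geometry 5, 1990.
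- Kovalev D., Beznosikov A., Borodich E., Gasnikov A., Scutari G. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.
- Liu Y., Zhao H., Xu Y., Yue P., Fang C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- Loginov T. et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- Obzherin E. R. et al. Certified residual quasi-Newton methods for distributed variational inequalities. arXiv:2609.22481, 2026.
- Safaryan M., Hanzely F., Richtárik P. Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. NeurIPS, 2021.
- Solodov M. V., Svaiter B. F. A hybrid projection-proximal point algorithm. Journal of Convex Analysis 6, 1999.
- Tarasov S. P., Khachiyan L. G., Erlikh I. I. The method of inscribed ellipsoids. Soviet Mathematics Doklady 37, 1988.
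- Vargaftik S. et al. DRIVE: one-bit distributed mean estimation. NeurIPS, 2021.
- Voronov R. E., Maslennikov E. M., Beznosikov A. N. Communication-efficient solution of distributed variational inequalities using biased compression, data similarity and local updates. Computer Research and Modeling 16(7), 1813–1827, 2024.
- Yue P. et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
- Zhou Q., Ye H., Luo L. Near-optimal distributed minimax optimization under the second-order similarity. arXiv:2405.16126, 2024.
- Zukerman Z., Hamoud B., Levy K. Y. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML, 2025.
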